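\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\Wor}{W_{\mathrm{or}}}
\newcommand{\Rcon}{R_{\mathrm{con}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The price of selective coverage for two or more exceptional groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a study reports only its best-performing groups, each of them may ask for an interval that covers its mean conditionally on its having been selected. For a single normal winner, every such interval is known to have infinite expected width. We show that this obstacle disappears when the top $k$ of $n$ groups are selected, $2\le k\le n/2$, and we determine the width that is then required. For independent normal observations with a common known variance, we construct an explicit nonrandomized interval that has selective coverage at least $1-\alpha$ and finite expected width for all values of the means. If $k\to\infty$ and the means stay in a bounded range, its expected width per selected group is asymptotic to $\frac12\log(1/\alpha)\,b\log k$, where $b$ is the average selection bias. An oracle who knows the means of all the other groups cannot do asymptotically better. These statements follow from finite-sample bounds that hold at every mean vector. For every $k$ in the above range, including $k=2$, the interval is also minimax up to a constant factor, given any bound on the gap between the means ranked $k-1$ and $k+1$.
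\end{abstract}

\section{Introduction}

Comparisons of many schools, hospitals or treatments often end with a short list of those that scored highest. The scores on the list are biased upward, and the usual confidence intervals for the listed groups do not have their nominal coverage. Intervals that are correct on average over the possible selections are available \citep{by2005,akm2024,zf2024}. However, as \citet{ht2025} point out, such an average is of little use to the staff of a particular school, who want the interval to be correct on those occasions when their own school is listed. This stronger requirement is called selective coverage.

For a list consisting of one normal winner, selective coverage is very expensive. The standard method conditions on the data from all the other groups \citep{lee2016,fst2014,akm2024}, and the resulting interval has infinite expected width \citep{kl2021}. \citet{ht2025} proved that this is true of every interval whose selective coverage is exactly $1-\alpha$. They conjectured that allowing the coverage to exceed $1-\alpha$ would not help, and \citet[Proposition 1(iii)]{qu2026} confirmed this. Hoff and Tokdar also introduced an oracle interval, which is given the means of the other groups, and approximated it by empirical Bayes methods that have no coverage guarantee. Their work thus sets out two goals that cannot both be met for a single winner:
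\begin{description}
\item{Validity:} selective coverage of at least $1-\alpha$, whatever the means;
\item{Precision:} an expected width that is finite, and close to that of an oracle.
\end{description}

In this article we ask whether the two goals are compatible for a list of $k\ge2$ groups. The existing conditional intervals for top-ranked groups \citep{reid2017,abkm2022} invert a truncated normal distribution, just as for a winner, and the known remedy for their width is to randomize the selection \citep{tt2018,bakshi2026}. We keep the selection rule as it is. We work with $n$ independent normal observations having a common known variance, and assume $2\le k\le n/2$.

In Section 2 we construct an interval that has selective coverage at least $1-\alpha$ for every mean vector. It uses no prior, no restriction on the means and no auxiliary data. In Section 3 we show that its expected width is always finite, and we compare it with the best procedure available to an oracle. Under a mild condition, satisfied for example if the means have bounded range, the expected width per selected group of both procedures is asymptotic to
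\[
\tfrac12\,\log(1/\alpha)\times(\text{average selection bias})\times\log k
\]
as $k\to\infty$. This quantity is therefore the price of selective coverage, and to first order nothing more is paid for not knowing the other means. In Section 4 we find the minimax expected width up to a constant factor for every $k$, and show that the same interval attains it. Section 5 discusses the results and their limitations.

The closest earlier result that we know of concerns the lasso. \citet[Theorem 3.5]{ota2026} showed that if the signs of the coefficients are left out of the conditioning, then exact coverage forces infinite expected length while conservative coverage does not. He obtained an expected length of $O(\log n)$ for Gaussian designs in a proportional regime. We find the same contrast for selection by rank, and there we also obtain matching lower bounds and the exact constant. Our construction borrows several familiar devices: a preliminary confidence bound for nuisance parameters \citep{bb1994}, e-values \citep{vw2021}, polynomial boundary kernels \citep{muller1991}, and the use of a jump in a density to detect sorting around a cutoff \citep{mccrary2008}.

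\section{Selective coverage without conditional coverage}

\subsection{Coverage and width for the top groups}

Let $Z_j\sim N(\mu_j,1)$ independently for $j=1,\ldots,n$, the common variance having been scaled to one. The groups with the $k$ largest observations are selected. Throughout, $2\le k\le n/2$ and $\alpha\in(0,1)$. When considering group $s$ we follow \citet{ht2025} in writing $Y=Z_s$ and $\theta=\mu_s$, with $\bs X=\bs Z_{-s}$ and $\bs\eta=\bs\mu_{-s}$ for its rivals. Order statistics are listed in decreasing order, so that group $s$ is selected on the event
\[
\Sel=\{Y>X_{(k)}\}.
\]
We call $U=Y-X_{(k)}$ its margin. A procedure $C=(C_1,\ldots,C_n)$ assigns to each group a set $C_s(\bs X,Y)\subset\bbR$ with a measurable graph, and $|C_s|$ denotes Lebesgue measure.

\begin{definition}
The selective coverage of $C_s$ is $\Pr(\theta\in C_s\mid\Sel,\bs\eta,\theta)$. A procedure is valid if this is at least $1-\alpha$ for every $s$ and every $(\bs\eta,\theta)\in\bbR^n$. The average width of a procedure and the average selection bias are
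\[
W(C,\bs\mu)=\frac1k\,\E_{\bs\mu}\sum_{s\ \mathrm{selected}}|C_s|,
\qquad
b(\bs\mu)=\frac1k\,\E_{\bs\mu}\sum_{s\ \mathrm{selected}}(Z_s-\mu_s).
\]
\end{definition}

The average width is a weighted mean of the selective expected widths $\E[\,|C_s|\mid\Sel]$ with positive weights, so it is finite exactly when all of them are. Our bounds involve the quantities
\[
L=\sqrt{\log(n/k)},\qquad L_0=\sqrt{\log n},\qquad \Delta(\bs\mu)=\mu_{(k-1)}-\mu_{(k+1)}.
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$, and $K$ denotes such a constant, not always the same one. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bPhi=1-\Phi$. The bias always satisfies $0<b(\bs\mu)\lesssim L$ (Appendix A).

Selecting more groups does not help if coverage is required to be exact. The following is Corollary 1 of \citet{ht2025} with $X_{(k)}$ in place of the maximum, and a short proof is included in Appendix B.

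\begin{proposition}\label{prop:exact}
If the selective coverage of $C_s$ equals $1-\alpha$ for all $(\bs\eta,\theta)$, then its selective expected width is infinite for all $(\bs\eta,\theta)$.
\end{proposition}

The reason is that exact coverage forces coverage conditional on $\bs X$, and given $\bs X$ a small margin $U$ is compatible with values of $\theta$ as far as order $1/U$ below $Y$. We will exclude such values by using the distribution of $\bs X$, which the selection distorts when $\theta$ is very low.

\subsection{Bounding the means of the rivals}

When one winner is selected, a narrow victory can always be explained by a very low $\theta$ together with one rival whose mean is very high, the two having met in the middle. The rest of the data show no trace of this. With two or more places on the list, such a rival could take one of the other places, and would do so unless those places were held by groups with comparably high means. The next lemma makes this precise, and it is the essential use of the assumption $k\ge2$. Let
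\[
\beta=\frac{\alpha}{10\log k},\qquad c=\sqrt{2\log(n^2/\beta)}.
\]

\begin{lemma}\label{lem:swap}
For every $(\bs\eta,\theta)$,
\[
\Pr\big(\eta_j\le\max\{X_j,X_{(k-1)}\}+c\ \text{ for all }j\ \big|\ \Sel,\bs\eta,\theta\big)\ge1-\beta .
\]
\end{lemma}

\begin{proof}
Call the rivals with the $k-1$ largest observations the leaders. Fix a pair of rivals $i,j$, labeled so that $\eta_i\ge\eta_j$. Let $x$ and $u$ be the smaller and larger of $X_i,X_j$, and let $\bs X'$ consist of the remaining rivals, with $X'_{(0)}=\infty$. Exactly one member of the pair is a leader on the event
\[
F=\{x<X'_{(k-2)},\ u>\max(x,X'_{(k-1)})\},
\]
and on this event $X_{(k)}=\max(x,X'_{(k-1)})$. Given $(x,\bs X',Y)$, therefore, the event $F\cap\Sel$ restricts $u$ only from below. The joint density of $(x,u)$ is
\[
\phi(x-\eta_j)\phi(u-\eta_i)+\phi(x-\eta_i)\phi(u-\eta_j),\qquad x<u,
\]
and the second term is no larger than the first. So the density of $u$ given $(x,\bs X',Y)$ and $F\cap\Sel$ is at most twice a $N(\eta_i,1)$ density truncated from below. Hence
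\[
\Pr(F,\ u<\eta_i-c\mid\Sel)\le2\bPhi(c)\le\beta/n^2 .
\]
Summing over pairs, with selective probability at least $1-\beta$ we have $\max(\eta_i,\eta_j)\le X_i+c$ for every leader $i$ and every non-leader $j$. This gives the claim for the leaders, and taking $i$ to be the lowest leader gives it for the other rivals.
\end{proof}

\subsection{A valid interval}

The idea of the construction is as follows. If $\theta$ is very low, conditioning on $\Sel$ tends to move rivals from above $Y$ to below it, so that their density drops at $Y$. Lemma \ref{lem:swap} limits how sharply the rivals can be concentrated just below $Y$, and this allows the drop to be bounded from the data. We measure it with weights that imitate moving the dividing point from $Y$ to $Y-\delta$.

Let $m=2\lceil\log k\rceil+2$, and for $i=1,2,\ldots$ let
\[
A_i=2^ic,\qquad h_i=\frac1{2A_i},\qquad \delta_i=\frac{h_i}{100\,m^2\sqrt k}.
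\]
Fix $i$ and omit it from the notation for the moment. Let $B_+=(0,h)$ and $B_-=(-h,-\delta)$, and let $m_+=m$ and $m_-=m-1$. Define $q_\pm$ as the polynomial of degree less than $m_\pm$ that solves the linear equations
\begin{equation}\label{eq:q}
\int_{B_\pm}x^l\,q_\pm(x)\,dx=\int_{-\delta}^0v^l e^{-v^2/2}\,dv,\qquad l=0,\ldots,m_\pm-1,
\end{equation}
and set
\[
w_i(x)=1+e^{x^2/2}\Big\{q_+(x)1_{B_+}(x)-\frac{k}{k-1}\,q_-(x)1_{B_-}(x)\Big\}.
\]
Taking $m_+$ even and $m_-$ odd controls the sign of the approximation error on each side, as the next lemma records. Its proof is in Appendix A.

\begin{lemma}\label{lem:w}
For every $i$ we have $|w_i-1|\le1/(10\sqrt k)$. If $X\sim N(\eta,1)$ and $y\in\bbR$, then
\begin{enumerate}
\item $\E[w_i(X-y);\,X>y]\le\Pr(X>y-\delta_i)$ for all $\eta$;
\item $\E[w_i(X-y);\,X<y]\le\Pr(X<y-\delta_i)$ if $\eta\le y+A_i$;
\item $\E[1-w_i(X-y)]\lesssim k^{-1}\Pr(y-\delta_i<X<y)$ if $|\eta-y|\le A_i$.
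\end{enumerate}
\end{lemma}

Now let $I$ be the smallest $i\ge1$ for which $A_i\ge c+X_{(k-1)}-Y$, and define
\[
J_i=-\sum_j\log w_i(X_j-Y),\qquad
R=\max\Big\{0,\ \frac{\delta_I}2+\frac{J_I+\log(2^I/\beta)}{\delta_I}\Big\}.
\]
Let $\alpha_0=\alpha-3\beta\ge\alpha/2$, and let $\Rcon$ solve $\bPhi(\Rcon)/\bPhi(\Rcon-U)=\alpha_0$, so that $Y-\Rcon$ is the usual conditional lower confidence limit. For each selected group we report
\begin{equation}\label{eq:C}
\widehat C=\big[\,Y-\min(\Rcon,R),\ \ Y+\bPhi^{-1}(\beta)\,\big].
\end{equation}
This interval is never empty, because $\Rcon\ge\bPhi^{-1}(\alpha_0)>-\bPhi^{-1}(\beta)$.

\begin{theorem}\label{thm:valid}
For all $2\le k\le n/2$ and all $(\bs\eta,\theta)\in\bbR^n$,
\[
\Pr(\theta\in\widehat C\mid\Sel,\bs\eta,\theta)\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
Given $\bs X$ and $\Sel$, the variable $Y$ is $N(\theta,1)$ truncated to $(X_{(k)},\infty)$. Hence $Y-\theta>\Rcon$ has selective probability $\alpha_0$, and $\theta>Y+\bPhi^{-1}(\beta)$ has selective probability at most $\beta$. It remains to show that $\Pr(Y-\theta>R\mid\Sel)\le2\beta$.

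Let $G_i$ be the event that $\eta_j\le Y+A_i$ for every rival $j$ with $X_j<Y$, and let
\[
e_i=1_{G_i}\exp\{\delta_i(Y-\theta)-\delta_i^2/2\}\prod_jw_i(X_j-Y)\ \ge0 .
\]
For a set $\mathcal J$ of rivals, let $F_{\mathcal J}$ be the event that exactly these rivals lie below $Y$. On $F_{\mathcal J}$ the event $G_i$ is determined by $Y$. Condition on $Y=y$, apply parts 1 and 2 of Lemma \ref{lem:w} to the independent rivals, and then drop the indicator of $G_i$. Since $\phi(y-\theta)e^{\delta_i(y-\theta)-\delta_i^2/2}=\phi(y-\delta_i-\theta)$, this gives
\begin{align*}
\E[e_i;F_{\mathcal J}]&\le\int\phi(y-\delta_i-\theta)\prod_{j\in\mathcal J}\Phi(y-\delta_i-\eta_j)\prod_{j\notin\mathcal J}\bPhi(y-\delta_i-\eta_j)\,dy\\
&=\Pr(F_{\mathcal J}).
\end{align*}
Up to a null set $\Sel$ is a disjoint union of events $F_{\mathcal J}$, so $\E[e_i\mid\Sel]\le1$. By Markov's inequality, $e_i\le2^i/\beta$ for all $i\ge1$ with selective probability at least $1-\beta$. By Lemma \ref{lem:swap} and the choice of $I$, the event $G_I$ also has selective probability at least $1-\beta$. When both occur,
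\[
\delta_I(Y-\theta)-\delta_I^2/2-J_I\le\log(2^I/\beta),
\]
and so $Y-\theta\le R$.
\end{proof}

\section{Widths of adaptive and oracle intervals}

\subsection{An upper bound}

The interval \eqref{eq:C} depends on $n$, $k$ and $\alpha$ but on no other input. Its width obeys the following bound, which like the remaining theorems is proved in Appendix B.

\begin{theorem}\label{thm:upper}
There is a constant $K$, depending only on $\alpha$, such that for all $2\le k\le n/2$ and all $\bs\mu\in\bbR^n$,
\[
W(\widehat C,\bs\mu)\le\tfrac12\log(1/\alpha)\,b(\bs\mu)\log k+KL\log\log(16k)+K\frac{L_0}k\log\Big(1+\frac{\Delta(\bs\mu)}{L_0}\Big).
\]
In particular, every group has finite selective expected width at every $\bs\mu$.
\end{theorem}

The leading term has a simple explanation. For a small margin, $\Rcon$ is about $\log(1/\alpha)/U$. The density of $U$ at zero, averaged over the selected groups, equals $b(\bs\mu)$. The new limit $R$ is typically of order $L\sqrt k$, up to powers of $\log k$. Integrating $\log(1/\alpha)\,b(\bs\mu)/u$ from $u=1/(L\sqrt k)$ to $u=1/L$ gives the first term of the bound.

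\subsection{Comparison with an oracle}

An oracle who knows the means of a group's rivals needs to maintain coverage only at those means.

\begin{definition}
A procedure $C$ is an oracle procedure at $\bs\mu$ if, for each $s$, the selective coverage of $C_s$ is at least $1-\alpha$ for $\bs\eta=\bs\mu_{-s}$ and all $\theta\in\bbR$. The infimum of $W(C,\bs\mu)$ over all such procedures is denoted $\Wor(\bs\mu)$.
\end{definition}

This class contains the top-$k$ version of the oracle interval of \citet{ht2025}, as well as procedures that are tuned to the true value of $\theta$. It also contains every valid procedure.

\begin{theorem}\label{thm:lower}
There is a constant $K$, depending only on $\alpha$, such that for all $2\le k\le n/2$ and all $\bs\mu\in\bbR^n$,
\[
\Wor(\bs\mu)\ge\tfrac12\log(1/\alpha)\,b(\bs\mu)\log k-KL\log\log(16k).
\]
\end{theorem}

The two bounds have the same leading term, which yields our main conclusion.

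\begin{corollary}\label{cor:sharp}
Fix $\alpha$ and consider a sequence of problems with $k\to\infty$ and $k\le n/2$. If $b(\bs\mu)/L$ is bounded away from zero and $\log\{1+\Delta(\bs\mu)\}=O(k)$, then
\[
W(\widehat C,\bs\mu)\ \sim\ \Wor(\bs\mu)\ \sim\ \tfrac12\log(1/\alpha)\,b(\bs\mu)\log k .
\]
Both conditions hold if the range of the means is bounded. They also hold if $k/n$ is bounded away from zero and the empirical distributions of the means are tight.
\end{corollary}

In these settings a single interval that is valid over the whole parameter space is asymptotically as narrow, on average, as the best interval designed for the true means.

\section{Minimax width for lists of any size}

Corollary \ref{cor:sharp} does not cover small $k$, nor does it say whether the term involving $\Delta(\bs\mu)$ in Theorem \ref{thm:upper} is needed. The next result settles both points up to constants.

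\begin{theorem}\label{thm:minimax}
For all $2\le k\le n/2$ and $D\ge0$,
\[
\inf_{C\ \mathrm{valid}}\ \sup_{\bs\mu:\,\Delta(\bs\mu)\le D}W(C,\bs\mu)\ \asymp\ L\log k+\frac{L_0}{k}\log\Big(1+\frac D{L_0}\Big),
\]
and $\widehat C$ attains this order for all $D$ simultaneously. Moreover, $W(\widehat C,\bs0)\asymp\Wor(\bs0)\asymp L\log k$.
\end{theorem}

For instance, if two of $n$ groups with equal means are selected, $\widehat C$ has expected width of order $\sqrt{\log n}$. This is the order attained by the oracle, and also that of a Bonferroni interval, which lacks selective coverage.

The second term connects our results to the impossibility for a single winner. If $k-1$ means lie a distance $D$ above the rest, the remaining groups are in effect competing for one place. The single-winner problem is the limit $D\to\infty$, and Theorem \ref{thm:minimax} shows that its infinite width is approached only logarithmically.

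\section{Discussion}

The conflict between selective coverage and finite expected width that holds for one winner does not extend to lists of $2\le k\le n/2$ groups. For such lists it is exactness of coverage that is too costly. Once coverage may exceed its nominal level, the other places on the list bound the strength of the rivals, and the rivals in turn bound the luck of the selected group.

Selective coverage still has a price. The intervals $Y\pm\bPhi^{-1}\{\alpha k/(2n)\}$ of \citet{by2005} control coverage on average over the list and have width of order $L$. Under the conditions of Corollary \ref{cor:sharp}, giving each listed group its own guarantee multiplies this by a factor of order $\log k$. Better estimation of the other means cannot remove this factor, because the oracle also pays it.

Several limitations should be noted. Our guarantee conditions on a group's own selection, and not on the composition of the whole list. The proofs use independence and a common known variance. The relative error in our bounds decreases slowly, at the rate $\log\log k/\log k$ for bounded means. Finally, the constants in $w_i$ were chosen to keep the proofs short, so that $R$ improves on $\Rcon$ only for very small margins, and we have not studied how best to tune them for use in practice.

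\appendix

\section{Auxiliary results}

Let $r=\phi/\bPhi$ be the normal hazard function. We use the standard facts
\[
0<r'<1,\qquad a\le r(a)\le1+a_+,\qquad r(\bPhi^{-1}(q))\asymp\sqrt{\log(1/q)}\quad(0<q\le\tfrac12).
\]
From the definitions,
\[
1\le L_0\le c\lesssim L_0\lesssim L\sqrt{\log k},\qquad \max\{\phi(c),\bPhi(c)\}\le n^{-2}.
\]
The largest error $\zeta=\max_j|Z_j-\mu_j|$ satisfies $\E\zeta^2\lesssim L_0^2$. By Jensen's inequality,
\[
e^{b(\bs\mu)^2/4}\le\frac1k\sum_{j=1}^n\E e^{(Z_j-\mu_j)^2/4}=\sqrt2\,\frac nk,
\]
so $b(\bs\mu)\lesssim L$. Given the selected set and the unselected observations, the selected observations are independent normal variables truncated below at $Z_{(k+1)}$. Therefore
\begin{equation}\label{eq:bias}
k\,b(\bs\mu)=\E\sum_{s\ \mathrm{selected}}r(Z_{(k+1)}-\mu_s)>0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:w}]
We omit the index $i$. Let $p_l$ be the Legendre polynomial of degree $l$, transferred from $[-1,1]$ to $B_\pm$ by an affine map. The solution of \eqref{eq:q} is
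\[
q_\pm(x)=\sum_{l<m_\pm}\frac{2l+1}{|B_\pm|}\,p_l(x)\int_{-\delta}^0p_l(v)e^{-v^2/2}\,dv .
\]
On $B_\pm$ we have $|p_l|\le1$. At distance $d$ outside $[-1,1]$, the Legendre polynomial is bounded in absolute value by $\exp\{l\operatorname{arccosh}(1+d)\}\le\exp(l\sqrt{2d})$. Since $|B_\pm|\ge h/2$, points $v\in(-\delta,0)$ correspond to $d\le4\delta/h$, so $|p_l(v)|\le\exp(m\sqrt{8\delta/h})\le3/2$. Thus $|q_\pm|\le3m^2\delta/h=0.03/\sqrt k$ on $B_\pm$. The bound on $|w-1|$ follows because $h\le1/2$ and $k/(k-1)\le2$.

Let $a=\eta-y$ and $f(x)=e^{ax}$, so that $X-y$ has density $\phi(a)f(x)e^{-x^2/2}$. Let $f_\pm$ be the orthogonal projection of $f$ in $L^2(B_\pm)$ onto the polynomials of degree less than $m_\pm$. By \eqref{eq:q},
\begin{align*}
\E[w(X-y)-1;\,X>y]&=\phi(a)\int_{-\delta}^0f_+(v)e^{-v^2/2}\,dv,\\
\E[1-w(X-y);\,X<y]&=\frac k{k-1}\,\phi(a)\int_{-\delta}^0f_-(v)e^{-v^2/2}\,dv,
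\end{align*}
while $\Pr(y-\delta<X<y)=\phi(a)\int_{-\delta}^0f(v)e^{-v^2/2}dv$. The residual $f-f_\pm$ is orthogonal to all polynomials of degree less than $m_\pm$, so it has at least $m_\pm$ distinct zeros $x_l$ in $B_\pm$. Hence $f_\pm$ interpolates $f$ at these points, and for $v\in(-\delta,0)$,
\begin{equation}\label{eq:rem}
f(v)-f_\pm(v)=\frac{a^{m_\pm}e^{a\xi}}{m_\pm!}\prod_{l=1}^{m_\pm}(v-x_l)
\end{equation}
for some $\xi$ in the convex hull of $v$ and $B_\pm$. Note that $m_\pm!\ge2^{m-2}\ge k$.

For $B_+$ the order is even and the factors $v-x_l$ are all negative, so $f_+(v)\le f(v)$ for every $a$. This proves part 1. For $B_-$ the order is odd, $0<v-x_l<h$ and $\xi\le v$. So $f_-(v)\ge f(v)$ if $a\le0$, and $f_-(v)\ge(1-1/k)f(v)$ if $0<a\le A$. This proves part 2. Finally, $|v-x_l|$ and $|v-\xi|$ are at most $2h=1/A$, so for $|a|\le A$ equation \eqref{eq:rem} gives $|f(v)-f_\pm(v)|\le ef(v)/k$. This proves part 3.
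\end{proof}

Write $M(y)=\sum_j\bPhi(y-\mu_j)$ for the expected number of observations above $y$, and $\lambda(y)=-M'(y)=\sum_j\phi(y-\mu_j)$. Since $\phi(a)\le(1+c)\bPhi(a)+\phi(c)$ for all $a$, we have $\lambda\le2c(1+M)$. Integrating this differential inequality gives
\begin{equation}\label{eq:window}
M(y-u)-M(y)\le4cu\,\{1+M(y)\},\qquad 0\le u\le h_1=1/(4c).
\end{equation}
The next lemma shows that, without conditioning, the statistics $J_i$ are small near the cutoff.

\begin{lemma}\label{lem:tail}
There is a constant $\gamma>0$, depending at most on $\alpha$, such that for all $\bs\mu$, all $i\ge1$, all $x,y\in\bbR$ and every set $\mathcal J$ of $n-2$ groups,
\[
\Pr\Big(-\sum_{j\in\mathcal J}\log w_i(Z_j-y)>x,\ \ \#\{j\in\mathcal J:Z_j>y\}\le k\Big)\lesssim e^{-\gamma\{x+M(y)/k\}}.
\]
\end{lemma}

\begin{proof}
We have $1/w_i\le1+(1-w_i)+2(1-w_i)^2$, and $w_i=1$ outside $(-h_i,h_i)$. If $|\mu_j-y|\le A_i$, Lemma \ref{lem:w} gives
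\[
\E[1/w_i(Z_j-y)]\le1+Kk^{-1}\Pr(|Z_j-y|<h_i).
\]
Otherwise $\Pr(|Z_j-y|<h_i)\le\bPhi(c)$, and the expectation is at most $1+n^{-2}$. By \eqref{eq:window}, $\sum_j\Pr(|Z_j-y|<h_i)\le M(y-h_1)\le1+2M(y)$. Independence and Markov's inequality now bound the probability of the first event by $\exp[K\{1+M(y)/k\}-x]$.

The count $N$ in the second event is a sum of independent indicators with mean at least $M(y)-2$. So $\Pr(N\le k)\le e\,\E e^{-N/k}\lesssim e^{-M(y)/(2k)}$. The result follows on taking a geometric mean of the two bounds, with a sufficiently small weight on the first.
\end{proof}

Our lower bounds rest on the identity of \citet{ghosh1961} and \citet{pratt1961}, which here takes the form
\begin{equation}\label{eq:pratt}
k\,W(C,\bs\mu)=\sum_{s=1}^n\int_{\bbR}\Pr{}_{\bs\mu}(\mu_s-t\in C_s,\ s\text{ is selected})\,dt,
\end{equation}
and on the following Neyman--Pearson bound for the integrand.

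\begin{lemma}\label{lem:np}
Fix $s$, $\bs\mu$, $t\ge1$ and $\tau\in\bbR$, and suppose that $a=\tau-\mu_s$ satisfies $|a|\le t/2$. Let $V=t(X_{(k)}-\tau)$, with positive and negative parts $V_+,V_-\ge0$. If $C_s$ has selective coverage at least $1-\alpha$ at $(\bs\eta,\theta)=(\bs\mu_{-s},\mu_s-t)$, then
\[
\Pr{}_{\bs\mu}(\mu_s-t\in C_s,\ \Sel)\ge\frac{\phi(a)}t\Big[\log\frac1\alpha-K\Big\{\frac{1+|a|}t+\E\min(V_+,1)+\E V_-e^{2V_-}\Big\}\Big].
\]
The same holds conditionally on $\bs X$ if the coverage condition does.
\end{lemma}

\begin{proof}
Let $\Acc=\{\mu_s-t\in C_s\}$ and $v=t(Y-\tau)$. Lowering $\theta$ by $t$ multiplies the density of the data by a constant times $e^{-v}$, so the coverage condition says that $\E_{\bs\mu}[(1_\Acc-1+\alpha)e^{-v};\Sel]\ge0$. Subtracting $1/\alpha$ times this quantity from $\Pr(\Acc\cap\Sel)$ and minimizing pointwise over the value of $1_\Acc$ gives
\[
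\Pr(\Acc\cap\Sel)\ge\E[\chi(v);\Sel],\qquad\chi(v)=\min(1,e^{-v}/\alpha)-e^{-v}.
\]
Integrating over $Y$ first,
\[
\E[\chi(v);\Sel]=\frac{\phi(a)}t\,\E\int_V^\infty\chi(v)\,e^{-av/t-v^2/(2t^2)}\,dv .
\]
For $v\ge0$ we have $0\le\chi(v)\le e^{-v}/\alpha$, and $\int_0^\infty\chi=\log(1/\alpha)$. Using $e^{-z}\ge1-z$, the integral over $(0,\infty)$ is at least $\log(1/\alpha)-K(1+|a|)/t$. The exponential factor is at most $e^{|v|/2}$, and $|\chi(v)|\le e^{|v|}$ for $v<0$. So moving the lower limit from $0$ to $V$ changes the integral by at most $K\min(V_+,1)+V_-e^{2V_-}$.
\end{proof}

The last lemma shows that the cutoff is nearly deterministic whenever the selection bias is appreciable.

\begin{lemma}\label{lem:cutoff}
Let $\tau$ solve $M(\tau)=k$, let $\lambda=\lambda(\tau)$, and let $\rho$ be the sum of the $n-k$ smallest of the numbers $\rho_j=r(\mu_j-\tau)$. Then
\begin{enumerate}
\item $|k\,b(\bs\mu)-\lambda|\lesssim\sqrt k\,L_0$;
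\item $\lambda\le\rho+\sqrt{2k\rho}$;
\item $\E\exp\{\rho\,(\tau-Z_{(k+1)})_+/(2\sqrt k)\}\le6$;
\item $\Pr(Z_{(k)}>\tau+u)\lesssim k/(\lambda u)^2$ if $\lambda\ge1$ and $0<u\le1/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The count $N=\#\{j:Z_j>\tau\}$ has mean $k$ and variance at most $k$. We have $\lambda=\E\sum_j(Z_j-\mu_j)1(Z_j>\tau)$, and the set $\{j:Z_j>\tau\}$ differs from the selected set in $|N-k|$ elements. So $|kb(\bs\mu)-\lambda|\le\E[|N-k|\zeta]$, and part 1 follows from the Cauchy--Schwarz inequality.

For part 2, label the groups so that $\mu_1\ge\cdots\ge\mu_n$, and let $\pi_j=\bPhi(\tau-\mu_j)$ and $\phi_j=\phi(\tau-\mu_j)$. Since $r(0)>1/2$ we have $\phi_j\ge\min(\pi_j,1-\pi_j)/2$, and therefore $\rho_j=\phi_j/(1-\pi_j)\ge\max(\phi_j,\pi_j/2)$. It follows that
\[
\sum_{j>k}\phi_j\le\rho,\qquad\sum_{j\le k}(1-\pi_j)=\sum_{j>k}\pi_j\le2\rho .
\]
Also $\phi_j=\E[\mu_j-Z_j;Z_j\le\tau]\le\sqrt{1-\pi_j}$, so $\sum_{j\le k}\phi_j\le\sqrt{2k\rho}$.

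For part 3, condition on the set of groups with $Z_j\le\tau$. Their distances $\tau-Z_j$ are independent with hazard rates at least $\rho_j$, so they can be coupled to lie below independent exponential variables with rates $\rho_j$. The variable $(\tau-Z_{(k+1)})_+$ is the $d$th smallest distance, where $d=(k+1-N)_+$, and is zero if $d=0$. Before each of the first $d$ exponential variables expires, at least $n-k$ of them remain, with total rate at least $\rho$. So $(\tau-Z_{(k+1)})_+$ is stochastically smaller than a gamma variable with shape $d$ and rate $\rho$. The expectation in part 3 is thus at most
\[
\E\Big(1-\frac1{2\sqrt k}\Big)^{-d}\le\E e^{d/\sqrt k}\le1+\exp\Big\{\frac{k+1}{\sqrt k}+k(e^{-1/\sqrt k}-1)\Big\}\le1+e^{3/2}.
\]

For part 4, the groups with $|\tau-\mu_j|\le c$ contribute at least $\lambda-1/n\ge\lambda/2$ to $\lambda$, and for these $\phi(\tau+v-\mu_j)\ge e^{-3/2}\phi_j$ when $0\le v\le1/c$. Hence $k-M(\tau+u)\gtrsim\lambda u$. Now apply Chebyshev's inequality to the number of observations above $\tau+u$, whose variance is at most $k$.
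\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Fix $\theta$. Exact coverage says that the bounded function
\[
\Pr(\theta\in C_s,\,\Sel\mid\bs X,\theta)-(1-\alpha)\Pr(\Sel\mid\bs X,\theta)
\]
of $\bs X$ has mean zero for every $\bs\eta$. As in Theorem 1 of \citet{ht2025}, completeness implies that it vanishes almost everywhere. Apply Lemma \ref{lem:np} conditionally on $\bs X$ with $\tau=X_{(k)}$, so that $V=0$, and integrate over the event $|X_{(k)}-\mu_s|\le1$. For large $t$ this bounds $\Pr_{\bs\mu}(\mu_s-t\in C_s,\,\Sel)$ below by a positive multiple of $1/t$, which is not integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\ell=\log(1/\alpha_0)$, so that $\ell\le\log(1/\alpha)+K/\log k$. The definition of $\Rcon$ says that the integral of $r$ over $(\Rcon-U,\Rcon)$ equals $\ell$. If $U\le\Rcon$, then $r(a)\ge a$ gives $U\Rcon-U^2/2\le\ell$, and hence also $U\le\sqrt{2\ell}$. If $0<\Rcon<U$, it gives $\Rcon^2/2\le\ell$. In every case $\Rcon\le\ell/U+\sqrt{2\ell}$, and so
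\begin{equation}\label{eq:width}
|\widehat C|\le\bPhi^{-1}(\beta)+\sqrt{2\ell}+\min(\ell/U,R).
\end{equation}
The first two terms are $\lesssim\log\log(16k)$.

Let $t_i=K_0(i+\log k)/\delta_i$, where $K_0$ is a large constant depending only on $\alpha$. We choose it so that $\ell/t_1\le h_1$, so that $\gamma K_0\ge4$ for the $\gamma$ of Lemma \ref{lem:tail}, and so that $I=i$ and $R>t\ge t_i$ together imply $J_i>\delta_it/2$. Note that $L\le t_1\lesssim L\sqrt k(\log k)^{7/2}$. Writing the minimum in \eqref{eq:width} as $\int_0^\infty1(U<\ell/t,\,R>t)\,dt$, we bound it by
\begin{equation}\label{eq:three}
\int_0^{t_1}1(U<\ell/t)\,dt+\int_{t_1}^{t_I}1(U<\ell/t)\,dt+\sum_{i\ge1}\int_{t_i}^\infty1(U<\ell/t,\ J_i>\delta_it/2)\,dt .
\end{equation}
Let $T_1$, $T_2$ and $T_3$ be the expected sums of these three terms over the selected groups.

\emph{The first term.} Condition on the selected set and the unselected observations, and let $a_s=Z_{(k+1)}-\mu_s$. The margin of a selected group $s$ has hazard rate $r(a_s+u)\le r(a_s)+u$, so it is less than $u$ with probability at most $r(a_s)u+u^2/2$. Using this for $t\ge L$, the trivial bound for $t<L$, and \eqref{eq:bias},
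\begin{align*}
T_1&\le kL+\ell\,k\,b(\bs\mu)\log(t_1/L)+k\ell^2/(2L)\\
&\le\tfrac12\log(1/\alpha)\,k\,b(\bs\mu)\log k+KkL\log\log(16k).
\end{align*}

\emph{The second term.} This vanishes unless $I\ge2$, that is, unless $X_{(k-1)}-Y>c$. In that case the group has rank exactly $k$, the gap $G=Z_{(k-1)}-Z_{(k+1)}$ exceeds one, and $2^{I-1}<1+G/c$. Consequently
\[
t_I/t_1\le I\,2^{I-1}\le(1+G/c)^2 .
\]
Condition on the label $s$ of the group of rank $k$ and on all the other observations. Then $U$ is a $N(-a_s,1)$ variable truncated to $(0,G)$. If $G>1$, its log density has slope at least $-\kappa$ on $(0,1)$, where $\kappa=1+(a_s)_+\le1+\zeta$. Comparison with an exponential distribution truncated to $(0,1)$ gives
\[
\Pr(U<u)\le\frac{1-e^{-\kappa u}}{1-e^{-\kappa}}\le2\kappa u,\qquad 0<u\le1 .
\]
Since $|Z_{(j)}-\mu_{(j)}|\le\zeta$ for every $j$, we have $G\le\Delta(\bs\mu)+2\zeta$. Therefore
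\[
T_2\le4\ell\,\E\Big[(1+\zeta)\Big\{\log\Big(1+\frac{\Delta(\bs\mu)}c\Big)+\frac{2\zeta}c\Big\}\Big]\lesssim L_0+L_0\log\Big(1+\frac{\Delta(\bs\mu)}{L_0}\Big).
\]

\emph{The third term.} Fix $i$ and $t\ge t_i$, and put $u=\ell/t\le h_1$ and $x=\delta_it/2$. Suppose that group $s$ is selected with $Z_s=y$, $U<u$ and $J_i>x$. Then some other group $j$ has $Z_j\in(y-u,y)$. Of the remaining $n-2$ groups fewer than $k$ exceed $y$, and their contribution to $J_i$ exceeds $x-1$ because $|\log w_i|\le1$. Summing over $s$ and $j$, and using independence, Lemma \ref{lem:tail} and \eqref{eq:window}, the expected number of such groups $s$ is at most a constant times
\begin{align*}
\int\lambda(y)\{M(y-u)-M(y)\}e^{-\gamma\{x+M(y)/k\}}\,dy
&\le4cu\,e^{-\gamma x}\int_0^\infty(1+z)e^{-\gamma z/k}\,dz\\
&\lesssim\frac{ck^2}{t}\,e^{-\gamma\delta_it/2}.
\end{align*}
Integrating over $t\ge t_i$ and summing over $i$,
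\[
T_3\lesssim ck^2\sum_{i\ge1}e^{-\gamma K_0(i+\log k)/2}\lesssim L_0 .
\]

Since $L_0\lesssim kL$ and $L\gtrsim1$, the theorem follows from \eqref{eq:width} and the bounds on $T_1$, $T_2$ and $T_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Because $b(\bs\mu)\lesssim L$, we may assume that $k$ exceeds any given constant depending on $\alpha$. Let $\epsilon=1/\log k$, and let $\tau$, $\lambda$ and $\rho$ be as in Lemma \ref{lem:cutoff}. Part 1 of that lemma gives
\begin{equation}\label{eq:blam}
|k\,b(\bs\mu)-\lambda|\lesssim L\sqrt{k\log k}\lesssim\epsilon kL .
\end{equation}
If $\lambda<\epsilon kL$, then $b(\bs\mu)\log k\lesssim L$ and there is nothing to prove. So assume $\lambda\ge\epsilon kL$. By part 2, either $\rho\ge\lambda/2$ or $\rho\ge\lambda^2/(8k)$. As $L\ge\sqrt{\log2}$, in both cases $\rho\ge\epsilon^2kL/10$.

Let $C$ be an oracle procedure at $\bs\mu$. We apply Lemma \ref{lem:np} to each group $s$ for which $a=\tau-\mu_s$ satisfies $|a|\le c$, and to each $t$ with
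\begin{equation}\label{eq:range}
L/\epsilon^2\le t\le\epsilon^3L\sqrt k .
\end{equation}
Since $c\lesssim L\epsilon^{-1/2}$, we have $(1+|a|)/t\lesssim\epsilon$, and $\epsilon/t\le1/c$ for large $k$. Note that $Z_{(k+1)}\le X_{(k)}\le Z_{(k)}$. Part 4 of Lemma \ref{lem:cutoff} gives
\[
\E\min(V_+,1)\le\epsilon+\Pr(Z_{(k)}>\tau+\epsilon/t)\lesssim\epsilon+\frac{kt^2}{\lambda^2\epsilon^2}\lesssim\epsilon .
\]
Next let $H=\rho(\tau-Z_{(k+1)})_+/(2\sqrt k)$. Then $V_-\le(2t\sqrt k/\rho)H\le20\epsilon H$, and $\E e^H\le6$ by part 3. So $\E V_-e^{2V_-}\lesssim\epsilon$ once $\epsilon\le1/80$. Lemma \ref{lem:np} now yields
\[
\Pr{}_{\bs\mu}(\mu_s-t\in C_s,\ \Sel)\ge\frac{\phi(\tau-\mu_s)}t\{\log(1/\alpha)-K\epsilon\}.
\]
The groups with $|\tau-\mu_s|>c$ contribute at most $1/n$ to $\lambda$. Summing over the other groups and integrating over the range \eqref{eq:range}, we obtain from \eqref{eq:pratt} that
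\[
k\,W(C,\bs\mu)\ge(\lambda-1/n)\{\log(1/\alpha)-K\epsilon\}\big(\tfrac12\log k-5\log\log k\big).
\]
The theorem follows from \eqref{eq:blam} and $b(\bs\mu)\lesssim L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
By Theorem \ref{thm:valid}, $\Wor(\bs\mu)\le W(\widehat C,\bs\mu)$. Under the two conditions, the remainders in Theorems \ref{thm:upper} and \ref{thm:lower} are $O(L\sqrt{\log k})$, while the leading term has order $L\log k$. This proves the first claim.

In view of \eqref{eq:blam}, for the examples it is enough to check that $\Delta(\bs\mu)$ is bounded and $\lambda/(kL)$ is bounded away from zero. If the range of the means is at most $D$, then $\Delta(\bs\mu)\le D$ and $\tau-\mu_j\ge\bPhi^{-1}(k/n)-D$ for all $j$. So
\[
\lambda=\sum_j\bPhi(\tau-\mu_j)\,r(\tau-\mu_j)\ge k\,r\{\bPhi^{-1}(k/n)-D\},
\]
which is at least $kL$ times a positive constant depending on $D$. In the second example, tightness and the bounds on $k/n$ keep $\mu_{(k-1)}$, $\mu_{(k+1)}$, $\tau$ and $L$ bounded. A fixed fraction of the means then lie within a bounded distance of $\tau$, so $\lambda/n$ is bounded away from zero.
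\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bounds follow from Theorems \ref{thm:valid} and \ref{thm:upper} and from $b(\bs\mu)\lesssim L$. We prove a lower bound for each of the two terms.

\emph{Equal means.} At $\bs\mu=\bs0$ we have $\tau=\bPhi^{-1}(k/n)$ and $\lambda=\rho=kr(\tau)\asymp kL$. For $k$ above a constant, \eqref{eq:blam} and Theorem \ref{thm:lower} give $\Wor(\bs0)\gtrsim L\log k$. For the remaining $k$ it suffices to show that $\Wor(\bs0)\gtrsim L$.

Let $\psi(t)=\E[e^{-t(Y-\tau)}\mid\Sel]$ and let $0<t\le r(\tau)/4$. On $\Sel$ we have $Y>Z_{(k+1)}$, and $\Sel$ is independent of the order statistics, so $\psi(2t)\le6$ by part 3 of Lemma \ref{lem:cutoff}. Since $r$ is increasing, $\E(Y-\tau)_+\le\bPhi(\tau)/r(\tau)=\Pr(\Sel)/r(\tau)$, so $\psi(t)\ge e^{-1/4}$ by Jensen's inequality. Coverage at $\theta=-t$ and the Cauchy--Schwarz inequality give
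\[
(1-\alpha)\psi(t)\le\{\Pr(-t\in C_s\mid\Sel)\,\psi(2t)\}^{1/2}.
\]
Thus $\Pr(-t\in C_s\mid\Sel)\gtrsim1$ for all such $t$, and \eqref{eq:pratt} gives $\Wor(\bs0)\gtrsim r(\tau)\asymp L$.

\emph{A large gap.} Since $L_0/k\lesssim L$, we may assume that $D/L_0$ exceeds any given constant depending on $\alpha$. Let $\bs\mu$ have $k-1$ entries equal to $D$ and the rest equal to zero, so that $\Delta(\bs\mu)=D$, and let $P$ be the unconditional law of the data. Fix a group $s$ with mean zero, and let $j$ be one of its $N=n-k$ rivals with mean zero. Let $K_1L_0\le t\le D/2$, with $K_1$ a large constant, and let $Q_j$ be the law obtained by changing $\theta$ to $-t$ and $\eta_j$ to $t$. Then
\begin{equation}\label{eq:lr}
dQ_j/dP=\exp\{-t(Y-X_j)-t^2\}.
\end{equation}
Let $F$ be the event that $Y$ is the largest of these $N+1$ observations, and $F_j$ the event that in addition $X_j$ is the second largest, so that $F_j\subset F\subset\Sel$. We first show that $F_j$ carries most of the $Q_j$-probability of $\Sel$.

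Under $P$ and given $F_j$ and $X_j$, the difference $Y-X_j$ has hazard rate at least $r(X_j)$, so the conditional mean of $e^{-t(Y-X_j)}$ is at least $r(X_j)/\{r(X_j)+t\}$. The second largest of $N+1\ge3$ standard normal variables exceeds $\bPhi^{-1}\{1/(N+1)\}$ with probability bounded away from zero, and then $r(X_j)\gtrsim L_0$. By \eqref{eq:lr},
\begin{equation}\label{eq:Fj}
Q_j(F_j)\gtrsim\frac{e^{-t^2}L_0}{N(N+1)\,t}.
\end{equation}
On $\Sel\setminus F$, the value $Y$ exceeds one of the observations with mean $D$. Hence
\[
Q_j(\Sel\setminus F)\le ne^{-(D+t)^2/4}\le ne^{-t^2-D^2/4},
\]
which is an arbitrarily small fraction of \eqref{eq:Fj} when $D/L_0$ is large.

To compare $F$ with $F_j$, note that under $Q_j$ the midpoint $(Y+X_j)/2$ is $N(0,1/2)$. It is independent of $Y-X_j$, whose density at $u$ is proportional to $e^{-tu-u^2/4}$. Let
\[
g(x)=\pi^{-1/2}\int e^{-(z-x)^2}\Phi(z)^{N-1}\,dz
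\]
be the probability that the midpoint plus $x$ exceeds the other $N-1$ rivals with mean zero. The function $g$ is log-concave, being a convolution of log-concave functions, and $e^{x^2}g(x)$ is log-convex, being a Laplace transform. With $\nu=(\log g)'(0)\ge0$ we therefore have
\[
g(0)e^{\nu x-x^2}\le g(x)\le g(0)e^{\nu x}.
\]
The midpoint has the same law under $P$, so $g(0)\ge P(F_j)\ge n^{-2}$. Taking $x=\nu/2$ and using $g\le1$ shows that $\nu\le3L_0$. Consequently
\[
\frac{Q_j(F)}{Q_j(F_j)}=\frac{\int_0^\infty e^{-tu-u^2/4}g(u/2)\,du}{\int_0^\infty e^{-tu-u^2/4}g(-u/2)\,du}\le\frac{r(t+\nu/2)}{t-\nu/2}\le\frac{1+t+\nu/2}{t-\nu/2},
\]
which is arbitrarily close to one when $K_1$ is large. We may thus arrange that $Q_j(\Sel\setminus F_j)\le\frac12(1-\alpha)Q_j(F_j)$.

Now let $C$ be valid and let $\Acc=\{-t\in C_s\}$. Coverage under $Q_j$ gives
\[
Q_j(\Acc\cap F_j)\ge(1-\alpha)Q_j(\Sel)-Q_j(\Sel\setminus F_j)\ge\tfrac12(1-\alpha)Q_j(F_j).
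\]
On $F_j$ the ratio \eqref{eq:lr} is at most $e^{-t^2}$, so by \eqref{eq:Fj},
\[
P(\Acc\cap F_j)\gtrsim\frac{L_0}{N(N+1)\,t}.
\]
Sum over the $N$ disjoint events $F_j$ and the $N+1$ choices of $s$, and integrate over $t$ in \eqref{eq:pratt}. For $D/L_0$ large this gives
\[
k\,W(C,\bs\mu)\gtrsim L_0\log\frac{D}{2K_1L_0}\gtrsim L_0\log\Big(1+\frac D{L_0}\Big),
\]
which completes the proof.
\end{proof}

\end{document}
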